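\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\mM}{\mathcal M}
\newcommand{\mG}{\mathcal G}
\newcommand{\mK}{\mathcal K}
\newcommand{\mR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sS}{\mathsf S}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\title{Learning Interaction Kernels for Agent Systems\\ when the Riemannian Metric Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For agents interacting along the geodesics of a known Riemannian manifold, the interaction kernel can be learned at the rate of one-dimensional regression. We ask whether this remains true when the metric is unknown, so that neither the distances between agents nor the directions of their interactions are available. We show that the dynamics determines both metric and kernel, up to a unit of length, and we estimate the metric at its minimax rate. For a $C^s$ kernel and a $C^\beta$ metric on a closed $d$-dimensional manifold, with $s$ and $\beta$ above an absolute constant, we estimate the kernel from $M$ noisy snapshots with error of order $M^{-s/(2s+1)}+M^{-(4\beta-2)/(4\beta-2+d)}$. On the torus, with unknown noise law, we prove a matching lower bound. The dimension-free rate then survives exactly when $\beta\ge\frac12+\frac{sd}{4(s+1)}$. No coercivity condition is assumed.
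\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Interacting Agent Systems $|$ Metric Learning $|$ Minimax Rates $|$ Inverse Problems}

\section{Introduction}
In models of collective behavior on manifolds, the metric decides which agents are close and in which direction they move toward each other. It is often no better known than the interaction law. One may record opinions in coordinates without knowing how individuals measure disagreement, or track animals without knowing the cost of crossing the terrain.

Let $(\mM,g)$ be a $d$-dimensional Riemannian manifold. Maggioni, Miller, Qiu and Zhong \cite{MMQZ} studied the system
\begin{equation}\label{eq:model}
\dot x_i=\frac1N\sum_{i'=1}^N\phi\big(d_g(x_i,x_{i'})\big)\,d_g(x_i,x_{i'})\,w_g(x_i,x_{i'}),\qquad i=1,\dots,N,
\end{equation}
where $w_g(x,y)$ is the unit tangent at $x$ of the shortest geodesic to $y$. Given $g$, and under a coercivity condition, they learn a kernel $\phi$ of smoothness $s$ from $M$ trajectories at the rate $(\log M/M)^{s/(2s+1)}$. The exponent does not involve $d$, because the only unknown is a function of one variable.

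We treat $g$ as unknown too. The system then contains an unknown tensor field in $d$ variables, which enters nonlinearly through geodesics. We show that a metric of smoothness $\beta$ can be estimated as accurately as if its values were observed directly with noise:
\[
\E\norm{\hat g_M-g}_\infty\lesssim\Big(\frac{\log M}{M}\Big)^{\frac{\beta}{2\beta+d}} .
\]
This rate is optimal, and it deteriorates with $d$. The main question is whether the kernel suffers with it. Write $h(t)=t\phi(t)$ and let $\rho$ be the law of the pairwise distances. Our main theorem gives an estimator with
\[
\E\norm{\hat h_M-h}_{L^2(\rho)}\lesssim M^{-\frac{s}{2s+1}}+M^{-\frac{4\beta-2}{4\beta-2+d}},
\]
and shows that neither term can be improved in general. Thus about $d/4$ derivatives of the metric make ignorance of the geometry cost nothing in the rate. With fewer than $\frac12+\frac{sd}{4(s+1)}$ derivatives, the curse of dimensionality returns for every estimator, although the target is a function of one variable.

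Section \ref{sec:theory} gives the precise statements, and the Appendix contains the proofs of the rates.

\subsection{Connections and Related Work}
Nonparametric learning of interaction kernels was developed in \cite{BFHM,LZTM} and carried to manifolds in \cite{MMQZ}. Tang, Tuerkoen and Zhou \cite{TTZ} proved coercivity on manifolds for independent agents. Wang, Seroussi and Lu \cite{WSL} showed that $M^{-s/(2s+1)}$ is the minimax rate for noisy Euclidean snapshots. All these works take the metric as given. Feng, Maggioni, Martin and Zhong \cite{FMMZ} learn the variables on which a kernel depends, when these are linear in a known finite-dimensional feature map and two-agent experiments are available. Metrics have been reconstructed from other data, including noisy distances \cite{FILN}, random geometric graphs \cite{HJM} and evolving probability measures \cite{SS}. We know of no earlier identifiability theorem or rate for the pair $(g,\phi)$ in \eqref{eq:model}.

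Thresholds near $d/4$ are familiar from the estimation of integral functionals \cite{BR,BM}. We borrow higher-order bias correction and the frequency truncation of cubic terms from \cite{KP,RLTV}, and the use of mixtures for lower bounds from \cite{BM}. Functionals in other nonlinear inverse problems are studied in \cite{NP,LCH}. Lemma \ref{lem:half} is a version of the classical half-derivative gain of the geodesic X-ray transform \cite{SU}. The diffusion of rays in a random medium, on which our lower bound rests, is classical in geometric optics \cite{Chernov}.

\section{Model Equations}
Let $\mM$ be a closed, connected, smooth manifold of dimension $d\ge2$, and fix $N\ge2$. A smooth reference metric $g_0$ of volume one is used only to define norms and densities. The $C^\beta$ norm is the sum of the supremum norms of the derivatives of order less than $\beta$ and the H\"older seminorm, with exponent in $(0,1]$, of the highest of them.

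\subsection{Main model}
Define the pair force
\[
F_{g,h}(x,y)=h(d_g(x,y))\,w_g(x,y)\in T_x\mM,\qquad h(t)=t\phi(t).
\]
Then \eqref{eq:model} reads $\dot x_i=N^{-1}\sum_{i'}F_{g,h}(x_i,x_{i'})$. We also call $h$ the kernel. Replacing $(g,h)$ by $(\ell^2g,\ \ell h(\cdot/\ell))$, with $\ell>0$, leaves $F_{g,h}$ unchanged. We fix this unit of length by requiring $\Vol(g)=1$.

\begin{definition}
The admissible metrics, kernels and probability densities are
\begin{align*}
\mG&=\{g:\ \norm{g}_{C^\beta}\le A,\ g\ge g_0/A,\ \Vol(g)=1\},\\
\mK&=\{h:\ \norm{h}_{C^s([0,\infty))}\le S,\ \norm h_\infty\ge1/S,\ h(0)=0,\ h=0\text{ on }[R,\infty)\},\\
\mathcal P&=\{p:\ \norm p_{C^\beta}\le A,\ p\ge1/A,\ \textstyle\int p=1\}.
\end{align*}
\end{definition}

Throughout, $\beta\ge8$, $s\ge2$ and $A>\max\{1,\norm{g_0}_{C^\beta}\}$. Interactions are local: $R$ is fixed below a constant $R_*(\mM,g_0,A)$ described in Appendix \ref{app:prelim}. The constant $S$ is sufficiently large in terms of the preceding parameters, which matters only for the lower bounds. Kernels may change sign and may vanish on intervals.

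\section{Learning Framework}
We observe $M$ independent copies of a snapshot $(x_i,Y_i)_{i=1}^N$. The positions $X=(x_1,\dots,x_N)$ are i.i.d.\ with density $p\in\mathcal P$, and
\begin{equation}\label{eq:data}
Y_i=\frac1N\sum_{i'=1}^NF_{g,h}(x_i,x_{i'})+\eta_i,\qquad \E[\eta_i\mid X]=0,\qquad \E\big[e^{|\eta_i|/\sigma_0}\mid X\big]\le2,
\end{equation}
for a fixed $\sigma_0>0$. The metric, the kernel, the density and the conditional law of the noise are all unknown. Exact observations of trajectories at time zero satisfy \eqref{eq:data}, so our upper bounds also apply to trajectory data as in \cite{MMQZ}. Constants in $\lesssim$ and $\asymp$ may depend on $\mM,g_0,N,\beta,s,A,R,S,\sigma_0$.

\subsection{Performance Measures}
Let $\rho$ be the law of $d_g(x_1,x_2)$. On $[0,R]$ its density is comparable to $t^{d-1}$. We study the minimax risks
\[
\mR_M^{\rm metric}=\inf_{\hat g}\sup\E\norm{\hat g-g}_\infty,\qquad
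\mR_M^{\rm kernel}=\inf_{\hat h}\sup\E\norm{\hat h-h}_{L^2(\rho)}.
\]
The suprema run over $\mG\times\mK\times\mathcal P$ and all noise laws allowed by \eqref{eq:data}. The second loss is $\norm{\hat\phi(\cdot)\cdot-\phi(\cdot)\cdot}_{L^2(\rho)}$, the one used in \cite{MMQZ}.

\subsection{Algorithm}
The estimator has three stages, run on separate parts of the sample.
\begin{enumerate}
\item Locate an interval of distances on which $|h|$ is near its maximum. There the force hardly depends on distance, and the linearized problem has an explicit left inverse. Newton steps then give a preliminary metric $\hat g$.
\item For each $t$, average the radial component of the force over pairs at $\hat g$-distance $t$, reweighted to the Liouville measure of $\hat g$. By Liouville's theorem, the error in $\hat g$ cancels to first order.
\item Estimate and subtract the remaining bias terms of orders two, three and four.
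\end{enumerate}

\section{Learning Theory}\label{sec:theory}
\subsection{Learnability: the dynamics determines the geometry}
\begin{theorem}\label{thm:rigid}
Let $g,\tilde g$ be complete metrics. Let $h,\tilde h$ be continuous, not identically zero, vanishing at $0$, and compactly supported below the respective injectivity radii. If the two systems have the same right-hand side, then $\tilde g=\ell^2g$ and $\tilde h=\ell h(\cdot/\ell)$ for some $\ell>0$.
\end{theorem}
\begin{proof}
Placing one agent at $y$ and all others at $x$ gives $F_{g,h}=F_{\tilde g,\tilde h}$. For a $g$-unit vector $v$ we have $F_{g,h}(x,\exp_xtv)=h(t)v$ below the injectivity radius. Hence the range of $F_{g,h}(x,\cdot)$ is the closed $g$-ball of radius $\norm h_\infty$ in $T_x\mM$. Comparing ranges gives $\tilde g=\ell^2g$ with $\ell=\norm{\tilde h}_\infty/\norm h_\infty$. The formula for $\tilde h$ follows.
\end{proof}

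\subsection{Concentration and Consistency}
\begin{theorem}\label{thm:metric}
On every $\mM$, we have $\mR_M^{\rm metric}\asymp\varepsilon_M:=(\log M/M)^{\beta/(2\beta+d)}$. There is an estimator whose error is $O(\varepsilon_M)$ with probability $1-O(1/M)$.
\end{theorem}

\subsection{Convergence Rate}
Set
\[
r_M=M^{-\alpha},\qquad\alpha=\min\Big\{\frac{s}{2s+1},\ \frac{4\beta-2}{4\beta-2+d}\Big\}.
\]
\begin{theorem}\label{thm:main}
There is an absolute constant $m_0$, in particular independent of $d$, for which the following hold.
\begin{enumerate}
\item[(a)] If $\min\{\beta,s\}\ge m_0$, or if $\beta>4+d/2$, then $\mR_M^{\rm kernel}\lesssim r_M$ on every $\mM$.
\item[(b)] On every $\mM$, $\mR_M^{\rm kernel}\gtrsim M^{-s/(2s+1)}$. If $(\mM,g_0)$ is the flat torus $\R^d/\mathbb Z^d$, then $\mR_M^{\rm kernel}\gtrsim r_M$. Both bounds hold even if $p$ is known to be uniform.
\end{enumerate}
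\end{theorem}

\begin{corollary}
On the torus, for $\beta,s\ge m_0$, the kernel can be learned at the rate $M^{-s/(2s+1)}$ without knowledge of the metric if and only if
\[
\beta\ge\frac12+\frac{sd}{4(s+1)}.
\]
\end{corollary}

The second exponent has a geometric meaning. Ripples in the metric, of frequency $k$ and amplitude $k^{-\beta}$, deflect geodesics by angles of order $k^{1/2-\beta}$. When $k\gtrsim M^{2/(4\beta-2+d)}$, random ripples cannot be told apart from noise. They still shorten the mean force at distance $t$ by a fraction of order $tk^{1-2\beta}$. A rippled space with one kernel therefore looks like flat space with another.

\section{Conclusion}
Positions and velocities suffice to learn both the geometry of an agent system and its interaction law. Whether the law can be learned at a dimension-free rate is decided by the smoothness of the geometry relative to its dimension.

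We have not optimized $m_0$, the dependence on $N$, or the computational cost. The new lower bound concerns snapshots on the torus, and uses bounded noise whose law depends on the positions. We do not claim it for a known noise law or for exact trajectories, where the rates may be faster.

\appendix
\section{Preliminaries}\label{app:prelim}
\subsection{Variations of the metric}
Let $\mG^+=\{g\in C^7:\sum_{j\le7}\norm{\nabla^jg}_\infty\le A,\ g\ge g_0/A\}$, a convex set containing $\mG$. In this Appendix, $C^j$ with a numerical index $j$ is the usual space of $j$ times continuously differentiable functions. Take $R_*$ so small that points within distance $R_*$ for one metric of $\mG^+$ lie in a common chart and in a small convex normal ball for every other. We decrease $R_*$ finitely many times below.

Fix a base metric $\hat g\in\mG^+$. Let $U$ be its unit tangent bundle and $dz$ the Liouville probability measure. For $z=(x,v)\in U$, let $\gamma_z$ be the geodesic and $z_\sigma=(\gamma_z(\sigma),\gamma_z'(\sigma))$. The measure $dz$ is invariant under $z\mapsto z_\sigma$ and under $v\mapsto-v$. For $0<t\le R$ and $g\in\mG^+$, put
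\[
y=\gamma_z(t),\qquad u(z,t)=d_g(x,y),\qquad w(z,t)=w_g(x,y).
\]
In these coordinates $dx\,dy\asymp t^{d-1}dz\,dt$. Comparing lengths of curves gives $|u-t|\lesssim\norm{g-\hat g}_\infty$.

\begin{lemma}\label{lem:taylor}
For $1\le n\le5$, the $n$-th derivative of $g\mapsto(u/t,w)$ in directions $\delta_1,\dots,\delta_n$ is $O(\prod_i\norm{\delta_i}_{C^n})$, uniformly in $g\in\mG^+$, $z$ and $t$. At $g=\hat g$, its $L^2(U)$ norm is $O(\norm{\delta_1}_{H^n}\prod_{i>1}\norm{\delta_i}_{C^n})$.
\end{lemma}
\begin{proof}
In a chart, the geodesic solves $c''+\Gamma_g(c)(c',c')=0$ with $c(0)=x$, $c(1)=y$ and $|c'|\asymp t$. The linearized operator has the form $\xi''+O(t)\xi'+O(t^2)\xi$. For small $R_*$, its Dirichlet inverse is uniformly bounded from $L^1$ to $C^1$. By the implicit function theorem, $c$ is a $C^5$ function of $g\in C^7$.

Differentiate the equation $n$ times. Each source term is a derivative of $\Gamma$, involving at most $n$ derivatives of each $\delta_i$, applied to lower variations of $c$ and to two velocity factors. Each velocity factor is $c'$ or a lower variation of $c'$. By induction, the $n$-th variation of $c$ has $C^1$ norm at most
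\[
Ct^2\Big(\int_0^1\sum_{l\le n}|\nabla^l\delta_1|(c(\sigma))\,d\sigma\Big)\prod_{i>1}\norm{\delta_i}_{C^n}.
\]
Now $u/t$ and $w$ are smooth functions of $c'(0)/t$ and $g(x)$. This proves the first bound. At $g=\hat g$ we have $c(\sigma)=\gamma_z(t\sigma)$, and invariance of $dz$ gives the second.
\end{proof}

Dots will denote derivatives at $\epsilon=0$ along $\hat g+\epsilon\delta$. With $q(z)=\frac12\delta_x(v,v)$, the first variation of length and the identity $g(w,w)=1$ give
\begin{equation}\label{eq:first}
\dot u(z,t)=\int_0^tq(z_\sigma)\,d\sigma,\qquad \dot w(z,t)=-q(z)v+e_t(z),\qquad e_t(z)\perp v.
\end{equation}
We call $e_t$ the deflection. In a parallel normal frame along $\gamma_z$, it equals $Z'(0)$, where
\begin{equation}\label{eq:jacobi}
Z''+\mathsf RZ=\mathfrak f,\qquad Z(0)=Z(t)=0.
\end{equation}
Here $\mathsf R$ is the curvature matrix, and $\mathfrak f=-\dot\Gamma(\gamma_z',\gamma_z')^\perp$ is linear in the $\hat g$-covariant derivative $\nabla\delta$.

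\begin{lemma}\label{lem:second}
We have $\hat g(\ddot w,v)=-|\dot w|^2-2\delta(\dot w,v)$ and $\norm{\ddot u(\cdot,t)}_{L^1(U)}=\int_0^t\norm{\dot w(\cdot,\sigma)}_{L^2(U)}^2\,d\sigma$.
\end{lemma}
\begin{proof}
Differentiating $g(w,w)=1$ twice gives the first identity. It implies that the second variation of $g(w,v)$ is $-|\dot w|^2$. Let $z^\sharp=(y,v^\sharp)$ with $v^\sharp=-\gamma_z'(t)$. The $g$-gradient of $d_g(x,\cdot)$ at $y$ is $-w(z^\sharp,t)$, so $\partial_tu(z,t)=g(w(z^\sharp,t),v^\sharp)$. Hence $\partial_t\ddot u(z,t)=-|\dot w(z^\sharp,t)|^2$. Since $\ddot u=O(t)$, integrating in $t$ and $z$ proves the second identity.
\end{proof}

\begin{lemma}\label{lem:half}
For $t$ bounded away from zero, $\norm{e_t}_{L^2(U)}^2\lesssim\norm\delta_{2}\norm\delta_{H^1}$.
\end{lemma}
\begin{proof}
Let $\mathsf A$ be the matrix Jacobi field with $\mathsf A(0)=I$ and $\mathsf A(t)=0$. Green's identity gives $e_t=-\int_0^t\mathsf A^\top\mathfrak f$. Thus
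\[
e_t(z)=\int_0^ta(z,\sigma)\nabla\delta(\gamma_z(\sigma))\,d\sigma,
\]
with $a$ bounded in $C^3$ and $a(z,t)=0$. Expanding the square and using invariance of $dz$,
\begin{gather*}
\norm{e_t}^2_{L^2(U)}=2\int_U\int_0^t\ip{\nabla\delta(x),\,b(z,\tau)\nabla\delta(\gamma_z(\tau))}\,d\tau\,dz,\\
b(z,\tau)=\int_0^{t-\tau}a(z_{-\sigma},\sigma)^*a(z_{-\sigma},\sigma+\tau)\,d\sigma .
\end{gather*}
Both $b$ and $\partial_\tau b$ vanish at $\tau=t$, so the extension of $b$ by zero is $C^{1,1}$. In the variables $(x,y)$, this quadratic form in $\nabla\delta$ has a kernel whose derivatives of order $j\le2$ are $O(d_{\hat g}(x,y)^{1-d-j})$.

Split the kernel smoothly at distance $\varrho\le1$. By Schur's test, the near part contributes $O(\varrho\norm\delta_{H^1}^2)$. In the far part, integrate by parts once in $x$ and once in $y$. Schur's test then gives $O(\varrho^{-1}\norm\delta_2^2)$. Take $\varrho=\norm\delta_2/\norm\delta_{H^1}$.
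\end{proof}

Deflections are visible only at distances where the kernel is nonzero. The next lemma shows that one interval of distances controls all the others.

\begin{lemma}\label{lem:prop}
If $W\subset(0,R]$ is an interval, then $\sup_{t\le R}\norm{e_t}_{L^2(U)}^2\lesssim\int_W\norm{e_\tau}_{L^2(U)}^2\,d\tau$, with a constant depending on $|W|$.
\end{lemma}
\begin{proof}
Fix $z$ and any solution $Z$ of $Z''+\mathsf RZ=\mathfrak f$ along the whole geodesic. Let $J_\sigma$ be the Jacobi field with the same value and derivative as $Z$ at $\sigma$. Let $\mathsf B_\sigma$ be the matrix Jacobi field with value $0$ and derivative $I$ at $\sigma$. The Dirichlet solution on $[\sigma,\sigma+\tau]$ is $Z-J_\sigma+\mathsf B_\sigma e_\tau(z_\sigma)$, so
\begin{equation}\label{eq:JZ}
(J_\sigma-Z)(\sigma+\tau)=\mathsf B_\sigma(\sigma+\tau)\,e_\tau(z_\sigma).
\end{equation}
Put $\mathcal E(z)^2=\int_W|e_\tau(z)|^2d\tau$. Then $\norm{J_\sigma-Z}_{L^2(\sigma+W)}\lesssim\mathcal E(z_\sigma)$.

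If $\sigma,\sigma'\in[0,R]$ and $|\sigma-\sigma'|\le|W|/2$, the intervals $\sigma+W$ and $\sigma'+W$ overlap in length at least $|W|/2$. The $L^2$ norm of a Jacobi field on such an interval controls its $C^1[0,R]$ norm. Therefore
\[
\norm{J_\sigma-J_{\sigma'}}_{C^1[0,R]}\lesssim\mathcal E(z_\sigma)+\mathcal E(z_{\sigma'}).
\]
Chaining boundedly many of these inequalities shows that $\norm{J_0-J_\sigma}_{C^1[0,R]}$ has $L^2(U)$ norm $O(\norm{\mathcal E}_2)$, uniformly in $\sigma\le R$. Finally $|\mathsf B_0(t)^{-1}|\lesssim1/t$ and $Z'(\sigma)=J_\sigma'(\sigma)$, so \eqref{eq:JZ} gives
\[
|e_t(z)|\lesssim\frac1t\int_0^t|(J_0-J_\sigma)'(\sigma)|\,d\sigma .
\]
Take $L^2(U)$ norms.
\end{proof}

\subsection{Smoothing operators}
Choose finitely many smooth cutoffs in charts with $\sum_a\chi_a^2=1$, and regard each chart as part of a torus. For functions and tensor fields set $\sS_kf=\sum_a\chi_aV_k(\chi_af)$, where $V_k$ is a smooth Fourier cutoff at frequency $k$. We use the following standard properties.
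\begin{enumerate}
\item[(S1)] For $j\le7$, $\norm{\sS_kf}_{C^j}\lesssim k^j\norm f_\infty$ and $\norm{\sS_kf}_{H^j}\lesssim k^j\norm f_2$. If also $j<\beta$, then $\norm{f-\sS_kf}_{C^j}\lesssim k^{j-\beta}\norm f_{C^\beta}$.
\item[(S2)] The integral kernel satisfies $\norm{\sS_k(x,\cdot)}_2^2+\norm{\sS_k(x,\cdot)}_\infty\lesssim k^d$.
\item[(S3)] The operators $\sS_k$ and $\sS_k-\sS_{k'}$, for $k'\le k$, have the form $\sum_\nu\ip{\cdot,\psi_\nu^*}\psi_\nu$ with $O(k^d)$ terms. Here $\norm{\psi_\nu}_{C^7}\lesssim k^8$ and $\norm{\sum_\nu a_\nu\psi_\nu^*}_2^2\lesssim\sum_\nu a_\nu^2$.
\end{enumerate}
On an interval, consider the $L^2$ projection onto piecewise polynomials of degree at most $s$ on $\lambda$ equal cells. It has the same properties with $(k,d,\beta)$ replaced by $(\lambda,1,s)$. Derivatives are then taken cell by cell.

\section{Learning Theory: Foundation}
Write $r=r_M$, $\varepsilon=\varepsilon_M$, $\lambda=\lceil r^{-1/s}\rceil$ and $K=r^{-1/(2\beta-1)}$. The definition of $\alpha$ gives
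\begin{equation}\label{eq:scales}
M^{-1}\le r^2,\qquad\lambda\lesssim Mr^2,\qquad K^d\le(Mr)^2,\qquad r^{-d/\beta}\le(Mr)^4 .
\end{equation}
It also gives
\begin{equation}\label{eq:exponents}
\frac\alpha4<\frac{\beta}{2\beta+d}<\frac{3\alpha}2 .
\end{equation}
We may assume that $M$ is large.

\subsection{Reduction to pairs and linearization}
Fix a smooth function $\kappa:\mM^2\to[0,1]$ that vanishes whenever $d_g(x,y)\le R$ for some $g\in\mG^+$, and satisfies $\int\kappa(x,y)\,dy\gtrsim1$. This is possible for small $R_*$. Put
\[
p_1(x)=p(x)\int\kappa(x,y)p(y)\,dy,\qquad p_2=p.
\]
Take one snapshot, and one position $x'$ from another snapshot. For a test field $f(x,y)\in T_x^*\mM$,
\begin{equation}\label{eq:unbiased}
N\,\E\Big[\big(f(x_1,x_2)\kappa(x_1,x')-f(x_1,x')\kappa(x_1,x_2)\big)\cdot Y_1\Big]=\iint f\cdot F_{g,h}\ p_1(x)p_2(y)\,dx\,dy .
\end{equation}
Indeed, the forces of agents $3,\dots,N$ contribute zero by antisymmetry in $(x_2,x')$, and $\kappa F_{g,h}=0$. For scalar $f$, the statistics $f(x_1)\kappa(x_1,x')$ and $f(x_1)$ are unbiased for $\int fp_1$ and $\int fp_2$.

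We treat $\theta=(g,h,p_1,p_2)$ as the parameter. It lies in $\Theta=\mG\times\mK\times\mathcal P'\times\mathcal P'$, where $\mathcal P'=\{p:\norm p_{C^\beta}\le A',\ p\ge1/A'\}$ for a suitable $A'$.

Fix a base point $\hat\theta=(\hat g,\hat h,\hat p_1,\hat p_2)\in\Theta$ and an interval $W\subset[S^{-2}/2,R]$ of length $2\omega$. The constant $\omega\le S^{-2}/4$ is chosen in Lemma \ref{lem:inverse}. Call $\hat\theta$ \emph{regular} if
\begin{equation}\label{eq:regular}
|\hat h|\ge\frac1{2S}\quad\text{and}\quad|\hat h'|\le2S\omega\qquad\text{on }W.
\end{equation}
In the coordinates of $\hat g$, define
\[
\varpi(z,t)=\frac{p_1(x)p_2(y)}{\hat p_1(x)\hat p_2(y)},\qquad
\Phi(\theta)=\big(\varpi\,h(u)\,w\big|_{U\times W},\ p_1,\ p_2,\ \Vol(g)\big),\qquad D=\Phi(\theta)-\Phi(\hat\theta).
\]
The last coordinate of $D$ is zero. By \eqref{eq:unbiased}, a fresh batch of $n$ snapshots provides, for each square-integrable $f$, an estimate $\ip{\hat D,f}$ that is linear in $f$ and satisfies
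\begin{equation}\label{eq:white}
\E\ip{\hat D,f}=\ip{D,f},\qquad\operatorname{Var}\ip{\hat D,f}\lesssim\norm f_2^2/n.
\end{equation}
By Bernstein's inequality for subexponential variables, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:bernstein}
|\ip{\hat D-D,f}|\lesssim\norm f_2\sqrt{\tau/n}+\norm f_\infty\tau/n .
\end{equation}

We write $\delta=(\delta g,\delta h,\delta p_1,\delta p_2)$ for a perturbation of the parameter, with $\delta h$ always restricted to $W$. On such vectors, $\sS_k$ acts at frequency $k$ on the metric and the densities. On the kernel it acts as the projection with $\lambda$ cells in $W$, whatever the value of $k$.

Let $\bar q=\int q\,dz$ and $\dot\varpi=(\delta p_1/\hat p_1)(x)+(\delta p_2/\hat p_2)(y)$. By \eqref{eq:first}, the linearization of $\Phi$ at $\hat\theta$ is
\begin{equation}\label{eq:L}
L\delta=\Big(\big[\delta h+\hat h'\dot u+\hat h(\dot\varpi-q)\big]v+\hat h\,e_t,\ \ \delta p_1,\ \ \delta p_2,\ \ d\cdot\bar q\Big).
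\end{equation}

\begin{lemma}\label{lem:inverse}
If $\omega$ is a sufficiently small constant, then at every regular base point $L$ has a left inverse $\Lambda$ that is uniformly bounded on $L^1$, $L^2$ and $L^\infty$. Moreover,
\begin{equation}\label{eq:coercive}
\norm\delta_2^2+\sup_{t\le R}\norm{e_t}_2^2\ \lesssim\ \norm{L\delta}_2^2\ \lesssim\ \norm\delta_2^2+\norm{\delta g}_2\norm{\delta g}_{H^1}.
\end{equation}
\end{lemma}
\begin{proof}
The last three coordinates of $L\delta$ give $\delta p_1$, $\delta p_2$ and $\bar q$. Take the $v$-component of the first coordinate, divide by $\hat h$, and subtract $\dot\varpi$. The result is
\[
f(z,t)=\delta h/\hat h+(\hat h'/\hat h)\,\dot u-q .
\]
Its average over $t\in W$ is $f_W=\text{const}+\mathcal Iq-q$, where
\[
\mathcal Iq(z)=\frac1{|W|}\int_W\frac{\hat h'(t)}{\hat h(t)}\int_0^tq(z_\sigma)\,d\sigma\,dt .
\]
By \eqref{eq:regular} and invariance of $dz$, the norm of $\mathcal I$ on each of the three spaces is at most $4RS^2\omega$.

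Let $P_0$ subtract the mean over $U$. Let $Q$ be the fiberwise orthogonal projection onto restrictions of quadratic forms to the unit sphere. On each of the three spaces, their norms are bounded in terms of $d$. Choose $\omega$ so that $\norm{QP_0\mathcal I}\le1/2$. Then
\[
q=(I-QP_0\mathcal I)^{-1}Q(\bar q-P_0f_W),\qquad\delta h=\hat h\int f\,dz-(t\hat h'-\hat h)\,\bar q .
\]
Since $q$ determines $\delta g$, these formulas define $\Lambda$ on arbitrary data, with the stated bounds. In particular $\norm\delta_2\lesssim\norm{L\delta}_2$. The normal component of \eqref{eq:L} controls $e_t$ in $L^2(U\times W)$, so Lemma \ref{lem:prop} completes the first inequality in \eqref{eq:coercive}. The second follows from Lemma \ref{lem:half}.
\end{proof}

\subsection{Concentration and Consistency}
The following proposition implies the upper bound in Theorem \ref{thm:metric}.

\begin{prop}\label{prop:pilot}
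From three quarters of the sample one can construct an interval $W$ and a point $\hat\theta\in\Theta$ such that, with probability $1-O(1/M)$, the point $\hat\theta$ is regular and $\delta=\theta-\hat\theta$ satisfies
\[
\norm{\delta g}_\infty+\norm{\delta p_1}_\infty+\norm{\delta p_2}_\infty\lesssim\varepsilon,\qquad\norm\delta_\infty\lesssim r^{1/4}.
\]
\end{prop}
\begin{proof}
\emph{Initialization.} Fix a small constant $b_0>0$. The set $\Theta$ is compact in the uniform norm. The map $\theta\mapsto(p_1(x)p_2(y)F_{g,h},\,p_1,\,p_2)$ is continuous into $L^2$, and is injective by Theorem \ref{thm:rigid}. By compactness, finitely many bounded test functions separate all pairs of parameters at distance at least $b_0$, with a uniform margin. Estimate these integrals from a quarter of the sample, and choose a parameter $\theta^0$ that fits them best. It is within $b_0$ of $\theta$ with probability $1-O(e^{-cM})$.

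Center $W$ at a maximum point of $|h^0|$. This point is at least $S^{-2}$ away from $0$ and $R$. On $W$ we have $|h^0|\ge3/(4S)$ and $|(h^0)'|\le S\omega$. By interpolation, if $b_0$ is small, every kernel in $\mK$ within $2b_0$ of $h^0$ on $W$ satisfies \eqref{eq:regular}.

\emph{One Newton step.} Let the current base point have error $b=\norm\delta_\infty\le b_0$. It is then regular. Interpolation gives $\norm{\delta g}_{C^2}\lesssim b^{3/4}$ and $\norm{\delta h'}_\infty\lesssim b^{1/2}$. Write
\[
h(u)=(\hat h+\delta h)(t)+(\hat h+\delta h)'(t)\,(u-t)+O(|u-t|^2).
\]
Together with Lemma \ref{lem:taylor}, this yields $\norm{D-L\delta}_\infty\lesssim b^{3/2}$.

With $k=\varepsilon^{-1/\beta}$ and a fresh batch, form $\tilde\theta=\sS_k\hat\theta+\sS_k\Lambda\hat D$. This involves only finitely many test functions. Since $\Lambda L=I$,
\begin{equation}\label{eq:newton}
\tilde\theta-\theta=(\sS_k\theta-\theta)+\sS_k\Lambda(D-L\delta)+\sS_k\Lambda(\hat D-D).
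\end{equation}
The first term is $O(\varepsilon)$ in the metric and densities, and $O(r)$ in the kernel. The second is $O(b^{3/2})$.

For the third term, $\Lambda^*$ is bounded on $L^2$ and $L^\infty$. Apply (S2) and \eqref{eq:bernstein}, with $\tau\asymp\log M$, on a net of polynomial size. This controls the supremum, because the field has a polynomially bounded Lipschitz constant outside an event of probability $O(M^{-2})$. With probability $1-O(M^{-2})$, the third term is $O((\varepsilon+r)\log M)$ when $n\gtrsim M/\log M$. When $n\asymp M$, its metric and density components are $O(\varepsilon)$.

Replace each component of $\tilde\theta$ by a nearest point of its class in the uniform norm, taken on $W$ for the kernel. This at most doubles each error.

\emph{Iteration.} For small $b_0$, the new error is at most $b/2+C(\varepsilon+r)\log M\le b_0$. Perform $\lceil2\log M\rceil$ steps on the second quarter of the sample. The error becomes $O((\varepsilon+r)\log M)$. Perform one more step on the third quarter. Both claims now follow from \eqref{eq:newton} and \eqref{eq:exponents}. If regularity fails at any stage, return a fixed element of $\Theta$.
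\end{proof}

\subsection{Rate of Convergence}
We prove Theorem \ref{thm:main}(a). Condition on the data used so far, and assume the event of Proposition \ref{prop:pilot}. Split the remaining data into four batches. For $0<t\le R$ and $0\le j\le4$, define
\[
T(t)=\int_U\varpi\,h(u)\,\hat g(w,v)\,dz,\qquad
c_j(t)=\int_U\varpi\,\frac{(u-t)^j}{j!}\,\hat g(w,v)\,dz-\mathbf 1_{\{j=0\}} .
\]
Integrals of $T$ can be estimated without bias by \eqref{eq:unbiased}. If $s\ge5$, Taylor's formula gives
\begin{equation}\label{eq:T}
T=h+\sum_{j=0}^4c_j\,h^{(j)}+O(r^{5/4}).
\end{equation}

By \eqref{eq:first} and invariance of $dz$, we have $\int\dot u\,dz=t\bar q$. Hence $c_j(t)$ has the same linearization at $\hat\theta$ as $a_j(t)$, where $a_j=0$ for $j\ge2$ and
\[
a_0=\int\Big(\frac{\delta p_1}{\hat p_1}+\frac{\delta p_2}{\hat p_2}\Big)d\mathrm{vol}_{\hat g}-\frac{\Vol(g)-1}{d},\qquad a_1(t)=t\,\frac{\Vol(g)-1}{d}.
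\]
At the true parameter $\Vol(g)=1$. So $a_1=0$, and \eqref{eq:white} estimates $a_0$ with mean square error $O(1/M)$.

\begin{prop}\label{prop:debias}
If $\min\{\beta,s\}\ge m_0$, there are estimators with $\E|\hat c_j(t)-c_j(t)|^2\lesssim r^2$, uniformly in $t\le R$ and $j\le4$.
\end{prop}
\begin{proof}
Write $X\preceq r^a$ if $X\lesssim r^{a-C_0/m_0}$ for a numerical constant $C_0$. Every frequency used below is at most $r^{-1/\beta}$. Any numerical power of such a frequency, or of $\lambda$, is therefore $\preceq1$. Powers with exponent $d$ are never absorbed in this notation. By interpolation, $\norm\delta_{C^7}\preceq r^{1/4}$.

Call an $n$-linear map $E$, with values in functions or in $\R$, \emph{tame} if for every $i$
\[
\norm{E(\delta_1,\dots,\delta_n)}_\infty\le C_E\prod_l\norm{\delta_l}_{C^7},\qquad
\norm{E(\delta_1,\dots,\delta_n)}_2\le C_E\norm{\delta_i}_{H^7}\prod_{l\ne i}\norm{\delta_l}_{C^7},
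\]
with $C_E\preceq1$. We symmetrize all multilinear maps and abbreviate $E(\delta,\dots,\delta)$ to $E(\delta)$.

\emph{Step 1: expansions.} It suffices to estimate $J=c_j(t)-a_j(t)$. Expand $h(u)$ about $t$, write $h=\hat h+\delta h$ on $W$, and apply Lemma \ref{lem:taylor}. This gives
\begin{align*}
D&=L\delta+\Phi_2(\delta)+\Phi_3(\delta)+O(\norm\delta_{C^7}^4),\\
J&=J_2(\delta)+J_3(\delta)+J_4(\delta)+O(\norm\delta_{C^7}^5),
\end{align*}
with uniform remainders. The multilinear maps depend only on the base point. They are built from products of variations of $u$, $w$ and the volume density, and of the factors $\delta p_1(x)$, $\delta p_2(y)$ and $\delta h^{(l)}(t)$. They are tame, by Lemma \ref{lem:taylor} and invariance of $dz$.

The integrand of $J_2$ consists of $\ddot u$, $\hat g(\ddot w,v)$, and products of two factors that are each $O(\norm\delta_2)$ in $L^2$. Lemma \ref{lem:second} and \eqref{eq:coercive} therefore give, for every perturbation $\delta$ of finite $C^7$ norm,
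\begin{equation}\label{eq:J2}
|J_2(\delta)|\lesssim\norm\delta_2^2+\sup_{\sigma\le R}\norm{e_\sigma}_2^2\lesssim\norm{L\delta}_2^2 .
\end{equation}
No power of $r$ is lost in \eqref{eq:J2}. This is what makes the final exponent sharp.

\emph{Step 2: the quadratic term.} By \eqref{eq:J2}, $J_2(\delta)=\ip{BL\delta,L\delta}$ for a self-adjoint operator $B$ of norm $O(1)$, taken to vanish on the orthogonal complement of the range of $L$. Let $\Pi$ be the orthogonal projection onto the range of $L\sS_K$, and set
\[
B_K=B-(I-\Pi)B(I-\Pi).
\]
This operator has norm $O(1)$. By \eqref{eq:scales}, its rank is $O(K^d+\lambda)=O(M^2r^2)$.

For independent batches, $\ip{B_K\hat D^{(1)},\hat D^{(2)}}$ is unbiased for $\ip{B_KD,D}$. By \eqref{eq:white}, its variance is
\[
\lesssim\frac{\norm{B_KD}_2^2}{M}+\frac{\norm{B_K}_{\rm HS}^2}{M^2}\lesssim r^2 .
\]
By \eqref{eq:coercive} and (S1), the truncation error satisfies
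\[
|\ip{(B-B_K)L\delta,L\delta}|\lesssim\norm{L(\delta-\sS_K\delta)}_2^2\lesssim K^{1-2\beta}+\lambda^{-2s}\lesssim r .
\]
Insert the expansion of $D$. Since $\norm\delta_{C^7}^5\preceq r^{5/4}$, for large $m_0$ we obtain
\[
J-\ip{B_KD,D}=E_3(\delta)+E_4(\delta)+O(r),
\]
with the tame forms
\[
E_3=J_3-2\ip{B_KL,\Phi_2},\qquad E_4=J_4-2\ip{B_KL,\Phi_3}-\ip{B_K\Phi_2,\Phi_2}.
\]

\emph{Step 3: passage to observable quantities.} Put $\zeta=\Lambda D$, $\sS=\sS_{r^{-1/\beta}}$ and $\xi=\sS\zeta$. Then
\[
\norm{\zeta-\delta}_\infty\preceq r^{1/2},\qquad\norm{\zeta-\delta-\Lambda\Phi_2(\delta)}_\infty\preceq r^{3/4},\qquad\norm{\delta-\sS\delta}_{C^7}\preceq r .
\]
By (S1), it follows that $\norm{\xi-\delta}_{C^7}\preceq r^{1/2}$ and $\norm{\delta-\xi+\sS\Lambda\Phi_2(\xi)}_{C^7}\preceq r^{3/4}$. Consequently, up to an error $\preceq r^{5/4}$,
\[
E_3(\delta)+E_4(\delta)=E_3(\xi)+\tilde E_4(\xi),\qquad\tilde E_4(\xi)=E_4(\xi)-3E_3\big(\xi,\xi,\sS\Lambda\Phi_2(\xi)\big).
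\]
The form $\tilde E_4$ is tame, because $\sS\Lambda$ maps $L^2$ to $H^7$ and $L^\infty$ to $C^7$ with norms $\preceq1$. It remains to estimate $E(\xi)$ for a known tame form $E$ of degree $n\in\{3,4\}$.

\emph{Step 4: cubic and quartic terms.} Let $k_l=r^{-l/(24\beta)}$, and decompose $\sS=\sum_{l=6}^{12}\Delta_l$, where
\[
\Delta_6=\sS_{k_7},\qquad\Delta_l=\sS_{k_{l+1}}-\sS_{k_l}\quad(7\le l\le11),\qquad\Delta_{12}=\sS-\sS_{k_{12}}.
\]
By (S1) and Step 3, $\norm{\Delta_l\zeta}_{C^7}\preceq r^{l/24}$. For $l\le11$, by \eqref{eq:scales}, the representation (S3) of $\Delta_l$ has $\mathfrak d_l\lesssim(Mr)^{(l+1)/6}$ terms.

Expand $E(\xi)$ into the terms $E(\Delta_{l_1}\zeta,\dots,\Delta_{l_n}\zeta)$. Discard those with $\sum_il_i\ge25$, each of which is $\preceq r^{25/24}$. Estimate every other term by
\[
E\big(\Delta_{l_1}\Lambda\hat D^{(1)},\dots,\Delta_{l_n}\Lambda\hat D^{(n)}\big).
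\]
Write each argument as its mean plus a centered part. Consider a term of the resulting expansion with $m\ge1$ centered arguments, and single out one of these with the largest $l_i$. Expand the other $m-1$ as in (S3). By \eqref{eq:white}, their coefficient vectors are independent, centered, and have covariance at most $(C/M)I$. Their tensor product therefore has covariance at most $(C/M)^{m-1}I$. In the distinguished argument, use the $H^7$ bound of tameness, (S1) and \eqref{eq:white}. Each of the $n-m$ means has $C^7$ norm $\preceq r^{1/4}$. Up to a factor $\preceq1$, the second moment of the term is thus at most
\begin{equation}\label{eq:hoeffding}
r^{(n-m)/2}\,M^{-m}\,{\prod}'\mathfrak d_{l_i},
\end{equation}
where the prime refers to the $m-1$ expanded arguments.

For $m=1$, \eqref{eq:hoeffding} is at most $r^3$. For $m\ge2$, the constraints $l_i\ge6$ and $\sum_il_i\le24$ show that an index $12$ can occur only in the distinguished argument or in a mean. They also bound $\sum'(l_i+1)$ by $10$, $18$ and $21$ for $m=2$, $3$ and $4$ respectively. In every case $\prod'\mathfrak d_{l_i}\lesssim(Mr)^m$. Hence \eqref{eq:hoeffding} is $\lesssim r^{(n+m)/2}\le r^{5/2}$.

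The root mean square error of this step is therefore $\preceq r^{25/24}$. Only finitely many numerical constants $C_0$ have occurred. A sufficiently large absolute $m_0$ makes all the errors $O(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Suppose first that $\min\{\beta,s\}\ge m_0$. Since $|c_j|\preceq r^{1/4}$, we may truncate $\hat c_j$ to $[-r^{1/5},r^{1/5}]$ without increasing its error.

Let $\mathcal V$ be the space of piecewise polynomials of degree at most $s$ on $\lambda$ equal cells of $[0,R]$. Write $\norm\cdot$ for the norm of $L^2([0,R],t^{d-1}dt)$, and $P$ for the orthogonal projection onto $\mathcal V$. Because $dx\,dy\asymp t^{d-1}dz\,dt$, formula \eqref{eq:unbiased} estimates each orthonormal coefficient of $PT$ with variance $O(1/M)$. This gives $\hat T\in\mathcal V$ with $\E\norm{\hat T-PT}^2\lesssim\lambda/M\lesssim r^2$. Define $\hat h_M\in\mathcal V$ by
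\[
(I+P\mathcal C)\hat h_M=\hat T,\qquad\mathcal Cf=\sum_{j=0}^4\hat c_jf^{(j)} .
\]
On $\mathcal V$ we have $\norm{f^{(j)}}\lesssim\lambda^j\norm f$. This follows by scaling on the first cell, and on the other cells the weight is comparable to a constant. Hence $P\mathcal C$ has norm $O(r^{1/5}\lambda^4)=o(1)$ on $\mathcal V$, and $\hat h_M$ is well defined.

Choose $h_\lambda\in\mathcal V$ with $\norm{(h-h_\lambda)^{(j)}}_\infty\lesssim\lambda^{j-s}$. Then
\[
(I+P\mathcal C)(\hat h_M-h_\lambda)=(\hat T-PT)+P(T-h-\mathcal Ch)+P(I+\mathcal C)(h-h_\lambda).
\]
Each term on the right has root mean square norm $O(r)$. For the middle one, use \eqref{eq:T} and Proposition \ref{prop:debias}. Finally, truncate $\hat h_M$ to $[-S,S]$, extend it by zero beyond $R$, and set it to zero whenever its construction is undefined. The failure event of Proposition \ref{prop:pilot} then contributes $O(1/M)$ to the risk.

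Suppose now that $\beta>4+d/2$. By Proposition \ref{prop:pilot} and interpolation,
\[
\norm{\delta g}_{C^2}^2+\norm{\delta p_1}_\infty^2+\norm{\delta p_2}_\infty^2\lesssim(\log M/M)^{\frac{2\beta-4}{2\beta+d}}\lesssim M^{-1/2}\le r .
\]
Lemma \ref{lem:taylor} gives $c_0=a_0+O(r)$ and $c_1=O(r)$. A first-order expansion of $h(u)$ gives $T=(1+a_0)h+O(r)$. Repeat the argument above with $\mathcal Cf=\hat a_0f$, where $\hat a_0$ is the estimate of $a_0$ truncated to $[-\frac12,\frac12]$.
\end{proof}

\subsection{Lower Bounds}
Take $p=1$. Fix $h_0\in C_c^\infty((R/4,3R/4))$ with $h_0=1$ on $[0.4R,0.6R]$.

We first treat the two bounds that hold on every manifold. Use Gaussian noise of small fixed variance. The Kullback--Leibler divergence between two models is then $O(M\norm{F-\tilde F}_2^2)$.

For the kernel, take $g=g_0$ and perturb $h_0$ by bumps in $[R/4,3R/4]$. Since $\norm{F_{g_0,h}-F_{g_0,\tilde h}}_2=\norm{h-\tilde h}_{L^2(\rho)}$, the usual regression argument \cite[Section 2.6]{Tsybakov} gives the bound $M^{-s/(2s+1)}$.

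For the metric, let $k=\varepsilon^{-1/\beta}$. In a chart take $\asymp k^d$ diffeomorphisms
\[
\Psi_j(x)=x+ck^{-\beta-1}\psi(k(x-x^j))
\]
with disjoint supports, where $\psi$ is smooth and compactly supported and $d\psi(0)=I$. For small $c$, the metrics $\Psi_j^*g_0$ belong to $\mG$ and are $\gtrsim ck^{-\beta}$ apart. Their forces are $d\Psi_j(x)^{-1}F_{g_0,h_0}(\Psi_jx,\Psi_jy)$. These differ from $F_{g_0,h_0}$ by $O(ck^{-\beta})$, and only on a set of measure $O(k^{-d})$. The divergences are thus $O(c^2\log M)$, and Fano's inequality completes Theorem \ref{thm:metric}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b) on the torus]
We may assume $d>4\beta-2$, since otherwise $\alpha=s/(2s+1)$. Put
\[
k=M^{\frac{2}{4\beta-2+d}},\qquad a=ck^{-\beta},
\]
with $c$ a small constant. We show that $\mR_M^{\rm kernel}\gtrsim a^2k$, which is the required order.

\emph{Step 1: a random metric.} Let $\mathcal W$ be white noise on the torus. Let $\chi\ge0$ be a nonzero smooth radial function supported in the unit ball. Set
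\[
G_k=k^{d/2}\chi(k\,\cdot)*\mathcal W,\qquad n_k=k^d\chi(k\,\cdot)*\sin G_k,\qquad g=e^{2an_k}g_0 .
\]
The field $n_k$ is centered and stationary, with dependence range $O(1/k)$. It satisfies $\norm{n_k}_{C^j}\lesssim k^j$ surely. In particular $\norm{g-g_0}_{C^\beta}\lesssim c$.

Let $\ell=\Vol(g)^{1/d}=1+O(a)$. The pair $g^*=\ell^{-2}g$, $h^*=\ell^{-1}h_0(\ell\,\cdot)$ belongs to $\mG\times\mK$ and has the force $F_{\mathcal W}:=F_{g,h_0}$. Since $\operatorname{Var}\int n_k\lesssim k^{-d}$ and $d>4\beta-2$,
\begin{equation}\label{eq:gauge}
\E\norm{h^*-h_0}_\infty\lesssim\E|\ell-1|\lesssim ak^{-d/2}+a^2=o(a^2k).
\end{equation}

The force $F_{\mathcal W}(x,\cdot)$ depends only on the white noise in the ball $B(x,3R)$, which is Euclidean for small $R_*$. The law of this noise is invariant under rotations and reflections about $x$. By this symmetry and stationarity, the mean force is exactly a flat radial force:
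\begin{equation}\label{eq:mean}
\E F_{\mathcal W}=F_{g_0,h_1},\qquad h_1(t)=\E\big[h_0(d_g(0,t\mathbf e))\ w_g(0,t\mathbf e)\cdot\mathbf e\big].
\end{equation}
Here $\mathbf e$ is any unit vector. For large $k$, $h_1$ is supported in $[R/5,4R/5]$.

\emph{Step 2: $h_1$ is separated from $h_0$.} The geodesic $\gamma:[0,1]\to\R^d$ from $0$ to $t\mathbf e$ solves
\[
\gamma''=a|\gamma'|^2\nabla n_k(\gamma)-2a\big(\nabla n_k(\gamma)\cdot\gamma'\big)\gamma' .
\]
It is within $O(ak)$ of the straight segment in $C^1$. Its initial velocity therefore has normal component
\[
\gamma_\perp'(0)=-at^2\int_0^1(1-\sigma)\nabla_\perp n_k(\sigma t\mathbf e)\,d\sigma+O(a^2k^3).
\]
Locally, the covariance of $n_k$ is $\Sigma(k(x-y))$, with $\Sigma$ smooth, radial, compactly supported and independent of $k$. It is nonnegative and not identically zero, because
\[
\operatorname{Cov}\big(\sin G_k(x),\sin G_k(y)\big)=e^{-\operatorname{Var}G_k(0)}\sinh\operatorname{Cov}\big(G_k(x),G_k(y)\big).
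\]
Its Fourier transform thus satisfies $\hat\Sigma(0)>0$, and $\hat\Sigma\ge0$ as for every covariance. Since $d\ge2$,
\[
c_*:=-\int_\R\Delta_\perp\Sigma(\sigma\mathbf e)\,d\sigma=C\int_{\mathbf e^\perp}|\xi|^2\hat\Sigma(\xi)\,d\xi>0 .
\]
The second moment of the integral in $\gamma_\perp'(0)$ equals
\[
-k^2\int_0^1\!\!\int_0^1(1-\sigma)(1-\sigma')\,\Delta_\perp\Sigma\big(kt(\sigma-\sigma')\mathbf e\big)\,d\sigma\,d\sigma'=\frac{k}{3t}\big(c_*+o(1)\big).
\]
Let $\vartheta=O(ak)$ be the angle between $\gamma'(0)$ and $\mathbf e$. As $a^2k^3=o(a\sqrt k)$, we get $\E\vartheta^2=(c_*/3+o(1))a^2kt$. For $t\in[0.45R,0.55R]$, the factor $h_0$ in \eqref{eq:mean} equals one. Uniformly on this interval,
\begin{equation}\label{eq:gap}
h_1(t)=\E\big[e^{-an_k(0)}\cos\vartheta\big]=h_0(t)-\big(c_*/6+o(1)\big)\,a^2kt .
\end{equation}

\emph{Step 3: $h_1$ belongs to $\mK$.} We need a $C^s$ bound independent of $k$, even when $s$ is much larger than $\beta$. For $\tau$ near $1$, the field $x\mapsto n_k(\tau x)$ has locally the same law as $n_{\tau k}$. Let $u_\tau$, $w_\tau$ and $\gamma_\tau$ be the distance, unit direction and geodesic from $0$ to $t\mathbf e$ for the metric $e^{2an_{\tau k}}g_0$, with $a$ and $\mathcal W$ held fixed. Then
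\begin{equation}\label{eq:scaling}
h_1(\tau t)=\E\big[h_0(\tau u_\tau)\,w_\tau\cdot\mathbf e\big].
\end{equation}

Each $\partial_\tau^iG_{\tau k}(x)$ is Gaussian with variance $O(1)$. For a fixed bump $\tilde\chi$, H\"older's inequality gives $\norm{k^d\tilde\chi(k\,\cdot)*f}_\infty\lesssim k\norm f_{L^d}$. Hence, for $i,j\le\lceil s\rceil+2$,
\[
\norm{\partial_\tau^i\nabla^jn_{\tau k}}_\infty\le k^{j+1}\mathcal Z_\tau ,
\]
where every moment of $\mathcal Z_\tau$ is bounded uniformly in $k$ and $\tau$.

Write $\gamma_\tau=\gamma_1+\xi_\tau/k$, and let $\Gamma_\tau$ be the Christoffel symbols, which are linear in $a\nabla n_{\tau k}$. Then $\xi_\tau$ solves the Dirichlet problem for $\xi''+\mathcal N=0$, where
\[
\mathcal N=k\Big[\Gamma_\tau\big(\gamma_1+\tfrac\xi k\big)\big(\gamma_1'+\tfrac{\xi'}k,\ \gamma_1'+\tfrac{\xi'}k\big)-\Gamma_1(\gamma_1)(\gamma_1',\gamma_1')\Big].
\]
At $(\tau,\xi,\xi')=(1,0,0)$, all derivatives of $\mathcal N$ in these variables, up to order $\lceil s\rceil$, are $O(ak^3\mathcal Z_1)=O(\mathcal Z_1)$. Its first derivatives in $(\xi,\xi')$ are surely $O(ak^2)=o(1)$. So the linearized Dirichlet operator has a uniformly bounded inverse.

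Differentiating the equation repeatedly bounds $\norm{\partial_\tau^i\xi_\tau}_{C^1}$ at $\tau=1$, for $i\le\lceil s\rceil$, by a polynomial in $\mathcal Z_1$ with coefficients independent of $k$. The same follows for the derivatives of $u_\tau$ and $w_\tau$, which are smooth functions of $\gamma_\tau'(0)$ and $an_{\tau k}(0)$. The argument applies at every $\tau$ near $1$, so we may differentiate \eqref{eq:scaling} under the expectation. Thus $\norm{h_1}_{C^s}$ is bounded independently of $k$ and $S$. Together with \eqref{eq:gap}, this gives $h_1\in\mK$ for large $S$.

\emph{Step 4: concentration.} By \eqref{eq:first} and Lemma \ref{lem:half}, the derivative of $g\mapsto F_{g,h_0}$ satisfies
\[
\norm{\dot F}_2^2\lesssim\norm{\delta g}_2\norm{\delta g}_{H^1}
\]
throughout $\mG^+$. Integrating along the path $e^{2\epsilon an_k}g_0$, $0\le\epsilon\le1$, gives $\norm{F_{\mathcal W}-F_{g_0,h_0}}_2\lesssim a\sqrt k$ surely. Moreover, the derivative of $n_k$ along a shift of $\mathcal W$ by $\varphi\in L^2$ has $H^j$ norm $O(k^{j-d/2}\norm\varphi_2)$ for $j=0,1$. So $\mathcal W\mapsto F_{\mathcal W}\in L^2$ is Lipschitz along such shifts, with constant $O(ak^{(1-d)/2})$.

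Define $f_{\mathcal W}(X)\in\R^{Nd}$ to have components $N^{-1}\sum_{i'}(F_{\mathcal W}-F_{g_0,h_1})(x_i,x_{i'})$. By \eqref{eq:mean} it has mean zero in $\mathcal W$. It inherits the Lipschitz bound, and satisfies $\norm{f_{\mathcal W}}_2\lesssim a\sqrt k$ and $\norm{f_{\mathcal W}}_\infty\lesssim ak$.

A centered function $H$ of white noise that is $L_0$-Lipschitz along $L^2$ shifts satisfies the Gaussian concentration bound $\E e^{bH}\le e^{b^2L_0^2/2}$ \cite{Ledoux}. Let $\mathcal W'$ be an independent copy of $\mathcal W$. Conditioning on $\mathcal W'$, we obtain
\begin{equation}\label{eq:mgf}
\E\exp\big(b\ip{f_{\mathcal W},f_{\mathcal W'}}\big)\le\exp\big(Cb^2a^4k^{2-d}\big)\qquad(b\in\R).
\end{equation}

\emph{Step 5: two indistinguishable experiments.} Let $\sigma_1=\sigma_0/(4\sqrt d)$. In both experiments, $Y$ is the velocity of the system $(g_0,h_1)$ plus a random vector $\xi\in\{\pm\sigma_1\}^{Nd}$. Under $P_1$, the vector $\xi$ is uniform. Under $P_{\mathcal W}$, its conditional probabilities are
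\[
2^{-Nd}\big(1+\sigma_1^{-2}\,\xi\cdot f_{\mathcal W}(X)\big),
\]
which are positive for large $M$.

Under $P_{\mathcal W}$ we have $\E[\xi\mid X]=f_{\mathcal W}(X)$. Thus $P_{\mathcal W}$ is an instance of \eqref{eq:data} with parameters $(g^*,h^*)$, and $P_1$ is an instance with parameters $(g_0,h_1)$. In both cases $|\eta_i|\le\sigma_0/2$. By \eqref{eq:mgf} and the choice of $k$,
\[
1+\chi^2\big(\E P_{\mathcal W}^{\otimes M},\,P_1^{\otimes M}\big)=\E\big(1+\sigma_1^{-2}\ip{f_{\mathcal W},f_{\mathcal W'}}\big)^M\le\exp\big(CM^2a^4k^{2-d}\big)=e^{Cc^4}.
\]
For small $c$, the total variation distance between the two experiments is at most $1/2$. Every test between them therefore has error probabilities summing to at least $1/2$.

By \eqref{eq:gauge} and \eqref{eq:gap}, with probability tending to one, $h^*$ is within $o(a^2k)$ of $h_0$, whereas $h_1$ is at distance $\gtrsim a^2k$ from $h_0$ in $L^2([0.45R,0.55R])$. On this interval, $\rho$ has density bounded below in all these models. Given an estimator, test by choosing the nearer of $h_0$ and $h_1$. It follows that, in one of the experiments, the estimator has error $\gtrsim a^2k$ with probability at least $1/5$. Hence
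\[
\mR_M^{\rm kernel}\gtrsim a^2k=c^2M^{-\frac{4\beta-2}{4\beta-2+d}}.\qedhere
\]
\end{proof}

\end{document}
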